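# How Much Can Clustering Save? Sharp Risk Lower Bounds for Graphical SLOPE

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical SLOPE can tie together edges of equal strength, and Hejný et al. (2026) found that this can make it more accurate than the graphical Lasso. This paper determines the largest possible saving for Gaussian data and Kullback–Leibler loss, when the dimension is fixed and the sample size grows. We bound the asymptotic risk from below, for every precision matrix and all weights, in terms of the condition number $\kappa$ and the cluster sizes. Up to one degree of freedom per cluster, the bound also covers every data-driven symmetric convex penalty. It is attained to first order by matrices of growing dimension, for every $\kappa>1$ and all limiting cluster proportions.

On complete graphs, the largest gain over the graphical Lasso is an explicit factor, which tends to $2$ as $\kappa\downarrow1$ and grows like $\kappa^2/(4\log\kappa)$. Compound symmetry is the extremal model. The proof rests on a Gaussian comparison inequality for arbitrary convex sets. For multivariate $t$ data with more than four degrees of freedom, we also give examples in which optimally tuned TSLOPE is worse than optimally tuned GSLOPE, in Stein's loss, by an arbitrarily large factor.

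## 1 Introduction

A Gaussian graphical model with $p$ variables and $s$ edges has $p+s$ parameters. If the edges form $k$ clusters, with entries of the precision matrix $\Theta_0$ equal in absolute value within each cluster, only $p+k$ parameters remain [9]. An estimator that knew the clusters and signs would save $s-k$ degrees of freedom over one that knew only the graph.

Graphical SLOPE (GSLOPE) aims at this saving without that knowledge. It uses the sorted $\ell_1$ norm [3] where the graphical Lasso [5] uses the $\ell_1$ norm. Hejný, Bonaccolto, Kremer, Paterlini, Bogdan and Wallin [8] derived its limiting distribution for fixed $p$, and that of TSLOPE, its analogue for the $t$-likelihood. On block compound symmetric matrices they found that GSLOPE improves on the graphical Lasso, and that TSLOPE improves on GSLOPE when tails are heavy. This leaves open how much more could be gained with better weights or a more favourable matrix.

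We answer this question in three steps. First, we give a lower bound on the asymptotic Kullback–Leibler risk for Gaussian data, valid for every $\Theta_0$ and all weights. Its leading constant is optimal for every condition number $\kappa>1$ and all limiting cluster proportions. In particular, GSLOPE with fixed weights saves at most $1+\kappa$ times the size of the largest cluster, however many clusters there are.

Second, we determine the optimal risk, up to $O(p)$, in the block model of [8] with a fixed number of blocks. With one block, this model maximizes the gain over the graphical Lasso among complete graphs as $p$ grows. Over all graphs, the largest gain has order $\kappa^2$.

Third, we show that the advantage of TSLOPE does not extend to all matrices. Under compound symmetry with fixed $\kappa$ and fixed degrees of freedom, its relative gain over the unpenalized estimator vanishes as $p$ grows, while that of GSLOPE does not.

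### 1.1 Organization of the paper

Section 2 discusses earlier work. Section 3 states the comparison inequality (Theorem 3.1), the results for GSLOPE (Theorems 3.2, 3.4 and 3.5) and the result for TSLOPE (Theorem 3.6). Section 4 evaluates the bounds on the designs of [8], and Section 5 concludes. All proofs are in the Appendix.

## 2 Related literature

The limit theorems of [8] are our starting point. Graczyk et al. [6] give sufficient conditions for exact pattern recovery by graphical SLOPE in high dimensions. Our concern is instead the smallest risk that any choice of weights can achieve.

In regression with independent Gaussian covariates, Hu and Lu [10] optimize the SLOPE weights, and Celentano and Montanari [4] bound the risk of symmetric convex penalties from below. Tan, Yang and Rush [16] obtain limits of this kind for right-rotationally invariant designs. In those models the eigenvectors of the design are unrelated to the signal. Here the Fisher information is itself a function of $\Theta_0$, and its alignment with the signs of $\Theta_0$ decides the answer. Wang, Weng and Maleki [17] observed that weights close to the $\ell_\infty$ norm exploit tied coefficients well. Our weights for one cluster are of this type.

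Expressing risk as a Gaussian distance to a subdifferential is standard [1, 12]. The closest result to our comparison inequality is due to Amelunxen, Lotz and Walvin [2]: a linear map with condition number $\kappa$ changes the statistical dimension of a cone by a factor of at most $\kappa^2$. For an orthant this gives the lower bound $1/(2\kappa^2)$ per coordinate. We obtain the optimal constant for every $\kappa$, which behaves like $4\log\kappa/\kappa^2$, and we allow arbitrary convex sets.

Our proof uses Gaussian interpolation in the style of Guerra [7], organized as a Hamilton–Jacobi inequality as in the work of Mourrat [11]. The mechanism in the extremal examples is related to the self-regularization of sign constraints under positive correlation, studied by Slawski and Hein [14] and, for precision matrices, by Soloff, Guntuboyina and Jordan [15].

## 3 Theoretical results

### 3.1 Asymptotic risk and a comparison inequality

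Let $S_n$ be the second-moment matrix of $n$ independent $\mathcal N_p(0,\Sigma)$ observations. Let $\Theta_0=\Sigma^{-1}$ have condition number at most $\kappa$, where $\kappa>1$. Among the $m=p(p-1)/2$ pairs $e=(i,j)$ with $i>j$, let $s$ be edges, meaning $\Theta_{0,e}\neq0$. A *cluster* is a maximal set of edges with a common value of $|\Theta_{0,e}|$. GSLOPE is the minimizer $\widehat\Theta_n$ of

$$
-\tfrac12\log\det\Theta+\tfrac12\operatorname{tr}(S_n\Theta)+n^{-1/2}\operatorname{Pen}_\lambda(\Theta),
\qquad \operatorname{Pen}_\lambda(\Theta)=\sum_{j=1}^m\lambda_j|\Theta|_{(j)},
\tag{1}
$$

where $|\Theta|_{(1)}\ge\dots\ge|\Theta|_{(m)}$ are the ordered values $|\Theta_e|$. The weights $\lambda_1\ge\dots\ge\lambda_m\ge0$ are called *fixed* if they depend on neither $n$ nor the data. They may depend on $\Theta_0$. Constant weights give the graphical Lasso.

We use Stein's loss, scaled to equal $2n$ times the Gaussian Kullback–Leibler divergence, and the corresponding asymptotic risk:

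$$
L_n=n\{\operatorname{tr}(\Sigma\widehat\Theta_n)-\log\det(\Sigma\widehat\Theta_n)-p\},
\qquad R=\lim_{M\to\infty}\liminf_{n\to\infty}\mathbb E\min(L_n,M).
$$

Lower bounds on $R$ also bound $\liminf\mathbb EL_n$. For maximum likelihood, $R$ counts parameters. It equals $p+m$ without constraints, $p+s$ given the graph, and $p+k$ given the $k$ clusters and their signs.

Equip $\operatorname{Sym}(p)$ with $\langle A,B\rangle=\frac12\operatorname{tr}(AB)$ and norm $|\cdot|$. The entries $A_e$ and $A_{ii}/\sqrt2$ are then orthonormal coordinates. Put $\Gamma U=\Sigma U\Sigma$ and $F_\lambda=\partial\operatorname{Pen}_\lambda(\Theta_0)$. By [8, Theorem 3.2], which as noted there applies to any polyhedral penalty, $\sqrt n(\widehat\Theta_n-\Theta_0)$ converges in distribution to

$$
\widehat U=\operatorname*{argmin}_U\Big\{\tfrac12\langle U,\Gamma U\rangle-\langle W,U\rangle+\max_{Z\in F_\lambda}\langle Z,U\rangle\Big\},
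\qquad W\sim\mathcal N(0,\Gamma).
\tag{2}
$$

For a closed convex set $F$, define the squared distance

$$
\Delta_\Gamma(w,F)=\min_{z\in F}\langle w-z,\Gamma^{-1}(w-z)\rangle .
$$

The optimality condition for (2) says that $Z=W-\Gamma\widehat U$ belongs to $F_\lambda$ and that $\widehat U$ is normal to $F_\lambda$ at $Z$. This is also the condition for $Z$ to attain $\Delta_\Gamma(W,F_\lambda)$. Hence, for fixed weights,

$$
R(\lambda)=\mathbb E\langle\widehat U,\Gamma\widehat U\rangle=\mathbb E\,\Delta_\Gamma(W,F_\lambda).
\tag{3}
$$

This is continuous in $\lambda$, so requiring strictly decreasing positive weights does not change its infimum.

The difficulty in (3) is that $\Gamma$ couples all coordinates. The next result replaces this coupling by a deterministic shift.

**Theorem 3.1.** *Let $F$ be a nonempty closed convex subset of a Euclidean space, and let $\Gamma=I+D$ with $D\succeq0$. For $G\sim\mathcal N(0,I)$, put*

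$$
\mathcal V(F,D)=\inf_y\big\{\mathbb E\,\Delta_I(G+Dy,F)+\langle y,Dy\rangle\big\},
$$

*where $y$ is deterministic. Then, for $W\sim\mathcal N(0,\Gamma)$,*

$$
\mathcal V(F,D)\le\mathbb E\,\Delta_\Gamma(W,F)\le\mathcal V(F,D)+\operatorname{rank}D .
$$

If $I\preceq\Gamma\preceq KI$ with $K>1$, then $\langle y,Dy\rangle\ge|Dy|^2/(K-1)$. Therefore

$$
\mathbb E\,\Delta_\Gamma(W,F)\ge\inf_x\Big\{\mathbb E\,\Delta_I(G+x,F)+\frac{|x|^2}{K-1}\Big\}.
\tag{4}
$$

Taking $D$ to be $K-1$ times the projection onto the span of the best $x$ attains (4) to within $1$. Thus, for every convex set, a rank-one spike is within $1$ of the most favourable covariance.

### 3.2 Lower bounds for the Gaussian loss (GSLOPE)

Call $E_1,\dots,E_k,E_0$ an *ordered partition* of the $m$ pairs if $E_1,\dots,E_k$ are nonempty sets of edges, $k\ge1$, and $|\Theta_{0,e}|>|\Theta_{0,f}|$ whenever $e$ lies in an earlier set than $f$. The last set $E_0$ may be empty. The main example is the list of clusters followed by the zeros, but consecutive sets may be merged. Write $\pi_c=|E_c|/m$.

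For thresholds $\infty=a_0>a_1\ge\dots\ge a_k\ge0$, let $I_c=[a_c,a_{c-1}]$ for $c\ge1$, and let $I_0=[-a_k,a_k]$. With $\xi\sim\mathcal N(0,1)$, define

$$
\rho_K(I)=\min_{t\in\mathbb R}\Big\{\mathbb E\operatorname{dist}^2(\xi+t,I)+\frac{t^2}{K-1}\Big\},
\qquad
\Psi(K,\pi)=\inf_a\sum_{c=0}^k\pi_c\,\rho_K(I_c).
$$

A *symmetric convex penalty* is a finite convex function of $(\Theta_e)_e$ that is invariant under permutations and sign changes of its $m$ arguments.

**Theorem 3.2.** *Let the data be Gaussian, let $\Theta_0$ have condition number at most $\kappa$, and fix an ordered partition.*

*(i) For all fixed weights,*

$$
R(\lambda)\ge p+m\,\Psi(\kappa^2,\pi).
$$

*(ii) Replace the penalty in (1) by any symmetric convex penalty, which may depend on $n$, on the data and on $\Theta_0$. Every measurable sequence of minimizers has $R\ge p-k+m\,\Psi(\kappa^2,\pi)$.*

*(iii) Conversely, fix $\kappa>1$, a probability vector $\pi$ with $\pi_1,\dots,\pi_k>0$, and $\eta>0$. There is a sequence of matrices with $p\to\infty$, condition number at most $\kappa$ and partition proportions tending to $\pi$, for which suitable fixed weights give*

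$$
R(\lambda)\le m\{\Psi(\kappa^2,\pi)+\eta\}.
$$

*Apart from $o(m)$ edges, each of $E_1,\dots,E_k$ is a single cluster.*

Part (ii) includes cross-validation. It also includes the oracle tuning of [8, Section 4.2], which minimizes the realized error.

For $k=1$ and $\pi_1=\varepsilon$, write $\Psi(K,\varepsilon)$ for $\Psi(K,\pi)$. With $r(x)=\mathbb E(\xi-x)_+^2$,

$$
\Psi(K,\varepsilon)=\min_{a,t\ge0}\Big\{\varepsilon\Big(r(t-a)+\frac{t^2}{K-1}\Big)+2(1-\varepsilon)r(a)\Big\}.
\tag{5}
$$

Put $\psi(K)=\Psi(K,1)$, for which $a=0$ is optimal. Differentiating in $t$ gives

$$
\psi(K)=\mathbb P(\xi>t_K),\qquad\text{where } t_K=(K-1)\,\mathbb E(\xi-t_K)_+ .
\tag{6}
$$

The function $\psi$ is continuous and decreases from $\psi(1+)=1/2$. Gaussian tail estimates give $\psi(K)\sim2\log K/K$ as $K\to\infty$.

**Corollary 3.3.** *For Gaussian data, let $m_{\max}$ be the size of the largest cluster. All fixed weights satisfy*

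$$
R(\lambda)\ge p+s\,\psi(\kappa^2)
\qquad\text{and}\qquad
R(\lambda)\ge p+s-(1+\kappa)\,m_{\max}.
$$

*If $\pi_1=\dots=\pi_k=1/k$, then*

$$
\min\Big\{\frac12,\frac{\kappa}{16k}\Big\}\le1-\Psi(\kappa^2,\pi)\le\frac{1+\kappa}{k}.
$$

So a well-conditioned model always pays a fixed fraction of a degree of freedom per edge. The number of equally large clusters that GSLOPE can exploit has order $\kappa$.

The designs of [8] have, up to scale, the covariance

$$
\Sigma=I_p+(\kappa-1)P,\qquad P=I_b\otimes d^{-1}\mathbf 1_d\mathbf 1_d^\top,\qquad p=bd,\quad d\ge2 .
\tag{7}
$$

Here the $s=p(d-1)/2$ edges form one cluster. Put $K_d=d\kappa^2/(\kappa^2+d-1)$.

**Theorem 3.4.** *For Gaussian data from (7), there is a constant $C_b$, depending only on $b$, such that for all $d\ge2$ and $\kappa>1$,*

$$
p+m\,\Psi(K_d,s/m)\le\inf_\lambda R(\lambda)\le m\,\Psi(K_d,s/m)+C_b\,p .
$$

*If $(a,t)$ minimizes (5) for $\Psi(K_d,s/m)$, the upper bound holds for the weights*

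$$
\lambda_1=a+s\,\mathbb E(\xi+t-a)_+,\qquad\lambda_2=\dots=\lambda_m=a.
$$

These weights combine the $\ell_1$ and $\ell_\infty$ norms. Since $K_d\le d$, the risk is at least $s\psi(d)\sim p\log d$, however strong the correlation. It therefore never has the order $p$ available when the cluster is known.

Define the *gain* at $\Theta_0$ as the smallest risk over constant fixed weights, divided by the smallest risk over all fixed weights.

**Theorem 3.5.** *For Gaussian data, take the supremum of the gain over all dimensions and all $\Theta_0$ with condition number at most $\kappa$.*

*(i) Over complete graphs, the supremum equals $1/\psi(\kappa^2)$. It is approached by (7) with $b=1$ and $d\to\infty$.*

*(ii) Over all graphs, it lies between $(\kappa+1)^2/16$ and $2\kappa^2$.*

*(iii) If risk is measured by the squared asymptotic RMSE $\mathbb E\|\operatorname{vech}\widehat U\|_2^2$ of [8], the supremum over complete graphs lies between $1/\psi(\kappa^4)$ and $\kappa^2/\psi(\kappa^2)$.*

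All three suprema tend to $2$ as $\kappa\downarrow1$. As $\kappa\to\infty$, the bounds in (iii) are asymptotic to $\kappa^4/(8\log\kappa)$ and $\kappa^4/(4\log\kappa)$.

### 3.3 Lower bounds for the t-loss (TSLOPE)

Now let the data be multivariate $t$ with scale matrix $\Sigma$ and known $\nu>4$. As in [8], GSLOPE is applied to the data multiplied by $\sqrt{1-2/\nu}$, and TSLOPE uses the correct likelihood. Both then estimate $\Theta_0=\Sigma^{-1}$. Write $R_G$ and $R_T$ for their asymptotic risks under the same loss $L_n$, and keep $R(\lambda)$ for (3).

**Theorem 3.6.** *Let $g=(\nu-2)/(\nu-4)$ and $h=(\nu+p)/(\nu+p+2)$. For every $\Theta_0$ and all fixed weights,*

$$
R_G(\sqrt g\,\lambda)=gR(\lambda)+\frac p{\nu-4},\qquad
hR_T(\sqrt h\,\lambda)=R(\lambda)+\frac p\nu+\frac{2(p+2\nu)}{\nu^2}\operatorname{Pen}_\lambda(\Theta_0)^2.
\tag{8}
$$

*If $A=\sum_e|\Theta_{0,e}|/\|\Theta_0\|_{\mathrm{op}}>0$, then, whatever the condition number,*

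$$
\inf_\lambda R_T(\lambda)\ge\Big(1-\frac{\nu^2p\log p}{A^2}\Big)R_T(0).
\tag{9}
$$

*In model (7) with $b=1$ and with $\kappa$ and $\nu$ fixed,*

$$
\lim_{p\to\infty}\frac{\inf_\lambda R_T(\lambda)}{\inf_\lambda R_G(\lambda)}=\frac{\nu-4}{(\nu-2)\,\psi(\kappa^2)}.
$$

The limit exceeds one for every $\kappa>1$ when $\nu\ge6$, and it is unbounded in $\kappa$ for every $\nu>4$. The cause is the last term of (8). The $t$-likelihood carries little information about overall scale, so the penalty shrinks the whole matrix. A slight reversal at $\nu=10$ was already observed numerically in [8, Section 4.1].

## 4 Numerical illustration

The following values come from (6).

| $\kappa$ | $\downarrow1$ | $2$ | $3.5$ | $10$ |
|---|---|---|---|---|
| Smallest cost per edge, $\psi(\kappa^2)$ | 0.50 | 0.29 | 0.16 | 0.043 |
| Largest gain on complete graphs | 2.0 | 3.4 | 6.1 | 23 |

The first design of [8] has $b=2$, $d=10$ and $\kappa=3.5$. Maximum likelihood has risk $210$ without constraints, $110$ given the graph, and $21$ given the cluster. Here $K_d\approx5.76$, and (5) is minimized at $(a,t)\approx(0.84,1.19)$. The lower bound of Theorem 3.4 is about $93$. No fixed weights can therefore save more than $18$ of the $89$ degrees of freedom that the equality constraints remove.

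The hidden factor design has $b=3$, $d=100$ and $\kappa\approx334$. For Gaussian data with this covariance, the three benchmarks are $45150$, $15150$ and $301$. The lower bound is about $2800$.

## 5 Conclusion

For Gaussian data in the fixed-dimensional limit, the best possible risk of GSLOPE is determined to first order by the condition number and the cluster proportions. The obstruction is that a symmetric convex penalty must shrink every edge towards zero, and larger edges at least as strongly as smaller ones. Correlation can make this shrinkage cheap, and Theorem 3.1 says by how much.

All results let $n\to\infty$ before $p$ grows, and the optimal weights depend on the model. The exact constants in Theorem 3.5(ii) and (iii) remain open, as does the regime in which $p$ and $n$ grow together.

## 6 Appendix

### 6.1 Proof of the Comparison Inequality

*Proof of Theorem 3.1.* Let $H$ be standard Gaussian on the range of $D$ and independent of $G$. For $0\le\tau\le1$, put $\Gamma_\tau=I+\tau D$ and $W_\tau=G+\sqrt\tau D^{1/2}H$.

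**Step 1:** (Upper bound). For all $v$ and $\zeta$,

$$
\langle v,\Gamma^{-1}v\rangle\le|v-D^{1/2}\zeta|^2+|\zeta|^2,
$$

because the left side is the minimum of the right side over $\zeta$. Take $v=W_1-z$ and $\zeta=H-D^{1/2}y$, and minimize over $z\in F$. This gives

$$
\Delta_\Gamma(W_1,F)\le\Delta_I(G+Dy,F)+|H-D^{1/2}y|^2.
$$

The last term has expectation $\operatorname{rank}D+\langle y,Dy\rangle$.

**Step 2:** (A differential inequality). Let $z_\tau(w)$ attain $\Delta_{\Gamma_\tau}(w,F)$, and put $u_\tau(w)=\Gamma_\tau^{-1}(w-z_\tau(w))$. The minimizer is unique, is jointly continuous in $(\tau,w)$, and grows at most linearly in $w$. By the envelope theorem,

$$
\nabla_w\Delta_{\Gamma_\tau}=2u_\tau,\qquad\partial_\tau\Delta_{\Gamma_\tau}=-\langle u_\tau,Du_\tau\rangle .
$$

The map $v\mapsto\Gamma_\tau^{1/2}u_\tau(\Gamma_\tau^{1/2}v)$ is the identity minus the Euclidean projection onto $\Gamma_\tau^{-1/2}F$. It is therefore a 1-Lipschitz gradient of a convex function. So the Jacobian $J$ of $u_\tau$ exists almost everywhere, is symmetric, and satisfies $0\preceq\Gamma_\tau^{1/2}J\Gamma_\tau^{1/2}\preceq I$. In particular, $J\Gamma_\tau J\preceq J$.

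Evaluate $u=u_\tau$ and $J$ at $W_\tau+x$, and write $\bar u(\tau,x)=\mathbb Eu$. The Gaussian Poincaré inequality, applied to each linear functional of $u$, gives

$$
\operatorname{Cov}(u)\preceq\mathbb E[J\Gamma_\tau J]\preceq\mathbb EJ .
$$

The function $f(\tau,x)=\mathbb E\,\Delta_{\Gamma_\tau}(W_\tau+x,F)$ is continuous, and is continuously differentiable for $\tau>0$. We have $\nabla_xf=2\bar u$. Gaussian integration by parts in $H$ gives

$$
\partial_\tau f=\mathbb E\operatorname{tr}(DJ)-\mathbb E\langle u,Du\rangle
=\operatorname{tr}\{D(\mathbb EJ-\operatorname{Cov}u)\}-\langle\bar u,D\bar u\rangle
\ge-\langle\bar u,D\bar u\rangle .
$$

**Step 3:** (Integration). The field $\bar u$ is continuous and 1-Lipschitz in $x$. Hence $\dot x(\tau)=D\bar u(\tau,x(\tau))$ has a solution on $[0,1]$ with $x(1)=0$. Along it,

$$
\frac d{d\tau}f(\tau,x(\tau))\ge\langle\bar u,D\bar u\rangle .
$$

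Put $y=-\int_0^1\bar u\,d\tau$, so that $x(0)=Dy$. Integration and Jensen's inequality give

$$
f(1,0)\ge f(0,Dy)+\langle y,Dy\rangle\ge\mathcal V(F,D).\qquad\square
$$

### 6.2 Boxes and the Subdifferential of SLOPE

Rescaling the data rescales the penalty and leaves the loss unchanged. We therefore assume from now on that $\Sigma$ has smallest eigenvalue $1$. Then $I\preceq\Gamma\preceq KI$ with $K=\kappa^2$. We write $D=\Gamma-I$ and $\sigma_e=\operatorname{sign}\Theta_{0,e}$.

The set $F_\lambda$ has the following product form (see, for example, [13]). Its matrices have zero diagonal. On each cluster, $(\sigma_eZ_e)$ ranges over the convex hull of the permutations of the weights whose ranks the cluster occupies. On the zeros, $(Z_e)$ ranges over the convex hull of the signed permutations of the remaining weights.

For an ordered partition and thresholds $a$, define the box

$$
B_a=\{Z:\ Z_{ii}=0,\ \ \sigma_eZ_e\in I_c\text{ on }E_c\ (c\ge1),\ \ Z_e\in I_0\text{ on }E_0\}.
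$$

The squared Euclidean distance to $B_a$ is a sum over coordinates, and each diagonal coordinate of $G+x$ has second moment at least one. Hence, for every $x$ and $a$,

$$
\mathbb E\,\Delta_I(G+x,B_a)+\frac{|x|^2}{K-1}\ge p+m\Psi(K,\pi).
\tag{10}
$$

The next lemma shows that suitable weights make $F_\lambda$ almost as close to the noise as a box.

**Lemma 6.1.** *Let $I=[\alpha,\beta]$ with $0\le\alpha<\infty$ and $\alpha\le\beta\le\infty$. Let $v_1,\dots,v_N$ be the projections onto $I$ of independent $\mathcal N(t,1)$ variables, and let $\mu=\mathbb Ev_1$. The set*

$$
\Pi=\Big\{z\in I^N:\sum_iz_i=N\mu\Big\}
$$

*is the convex hull of the permutations of one vector in $I^N$, and $\mathbb E\operatorname{dist}^2(v,\Pi)\le C$ with $C$ independent of $N$. If $\beta=\infty$, then $C$ depends only on a lower bound for $t-\alpha$.*

*Proof.* An extreme point of $\Pi$ has at most one coordinate in the interior of $I$. The sum then determines it up to permutation.

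For the distance we may assume $\alpha<\beta$. Put $T=\sum v_i$, so that $\|T-N\mu\|_{L^4}\le C'\sqrt N$ with an absolute constant $C'$. If $T>N\mu$, move $v$ along the segment towards $\alpha\mathbf 1$ until it reaches $\Pi$. The distance travelled is at most

$$
\frac{|T-N\mu|\,|v-\alpha\mathbf 1|}{N(\mu-\alpha)} .
$$

By Cauchy–Schwarz, its $L^2$ norm is at most $C'\|v_1-\alpha\|_{L^4}/(\mu-\alpha)$. For $\beta=\infty$, this ratio is bounded whenever $t-\alpha$ is bounded below.

If $T<N\mu$ and $\beta<\infty$, move towards $\beta\mathbf 1$ in the same way. If $T<N\mu$ and $\beta=\infty$, add a constant to all coordinates, which moves $v$ by $|T-N\mu|/\sqrt N$. $\square$

In model (7), $D$ vanishes on matrices with $U=(I-P)U(I-P)$. Consequently,

$$
\operatorname{rank}D\le bp,\qquad\text{and}\qquad Dx=(K-1)x\ \text{ whenever }x=PxP.
\tag{11}
$$

### 6.3 Proofs for the Gaussian Loss

*Proof of Theorem 3.2(i).* Take $a_c=\lambda_{|E_1|+\dots+|E_c|}$. Then $F_\lambda\subset B_a$, and the claim follows from (3), (4) and (10). $\square$

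*Proof of Theorem 3.2(ii).* Let $\mathcal T=\{a\in\mathbb R^k:a_1\ge\dots\ge a_k\ge0\}$. The set $\mathcal C=\bigcup_{a\in\mathcal T}B_a$ is a linear image of a polyhedral cone, so it is closed and convex.

**Step 1:** (Reduction to $\mathcal C$). Put $W_n=\sqrt n(\Sigma-S_n)$ and $Z_n=\sqrt n(\widehat\Theta_n^{-1}-S_n)$. By optimality, $Z_n$ is a positive multiple of a subgradient of the penalty at $\widehat\Theta_n$, and has zero diagonal. Apply the subgradient inequality to sign changes and signed swaps of the entries. This shows that

$$
Z_{n,e}\widehat\Theta_{n,e}\ge0,\qquad|\widehat\Theta_{n,e}|>|\widehat\Theta_{n,f}|\ \Longrightarrow\ |Z_{n,e}|\ge|Z_{n,f}| .
$$

On $\{L_n\le M\}$, the error $U_n=\sqrt n(\widehat\Theta_n-\Theta_0)$ is bounded by a constant. For large $n$, the estimate therefore has the correct signs on $E_1,\dots,E_k$ and the correct order between the sets. Thus $Z_n\in B_a$ with $a_c=\min_{e\in E_c}|Z_{n,e}|$. On the same event, Taylor expansion gives

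$$
W_n-Z_n=\Gamma U_n+O(n^{-1/2}),\qquad L_n=\langle U_n,\Gamma U_n\rangle+O(n^{-1/2}).
$$

It follows that $\min(L_n,M)\ge\min\{\Delta_\Gamma(W_n,\mathcal C),M\}-o(1)$ everywhere. Since $W_n$ converges in distribution to $W$, we get $R\ge\mathbb E\Delta_\Gamma(W,\mathcal C)$.

**Step 2:** (Thresholds as extra coordinates). For $\gamma,T>0$, apply Theorem 3.1 to

$$
\widetilde F=\{(Z,\gamma a):a\in\mathcal T,\ Z\in B_a\},\qquad\widetilde\Gamma=\Gamma\oplus(1+T)I_k .
$$

Write the noise as $(W,W')$. Let $Z$ attain $\Delta_\Gamma(W,\mathcal C)$, and put $\hat a_c=\min_{e\in E_c}|Z_e|$, which is square integrable. The point $(Z,\gamma\hat a)\in\widetilde F$ shows that the expected squared distance is at most

$$
\mathbb E\Delta_\Gamma(W,\mathcal C)+\frac{\mathbb E|W'-\gamma\hat a|^2}{1+T}.
$$

The last term tends to $k$ as $T\to\infty$. In the lower bound of Theorem 3.1, drop the nonnegative cost of shifting the extra coordinates. With $G'\sim\mathcal N(0,I_k)$ independent of $G$, we obtain

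$$
R+k\ge\inf_{x,x'}\Big\{\mathbb E\,\Delta_I\big((G+x,G'+x'),\widetilde F\big)+\frac{|x|^2}{K-1}\Big\}.
\tag{12}
$$

**Step 3:** (Making the thresholds deterministic). Given $x'$, let $a^0$ be the projection of $x'/\gamma$ onto $\mathcal T$. For every $a\in\mathcal T$,

$$
\gamma|a-a^0|\le|\gamma a-x'|\le|G'+x'-\gamma a|+|G'| .
$$

The Hausdorff distance between $B_a$ and $B_{a^0}$ is at most $\sqrt m\,|a-a^0|$. With $\omega=\sqrt m/\gamma$, this gives

$$
\operatorname{dist}(G+x,B_{a^0})\le(1+\omega)\operatorname{dist}\big((G+x,G'+x'),\widetilde F\big)+\omega|G'| .
$$

Minkowski's inequality, (10) and (12) now yield

$$
\sqrt{p+m\Psi(K,\pi)}\le(1+\omega)\sqrt{R+k}+\omega\sqrt k.
$$

Let $\gamma\to\infty$. $\square$

*Proof of Theorem 3.2(iii).* Take $P$ from (7) with $b=d\to\infty$. Label each pair of distinct blocks by some $c\in\{0,\dots,k\}$, with proportions tending to $\pi$. Let $\Xi_{ij}=k+1-c$ on block pairs with label $c\ge1$, and let $\Xi_{ij}=0$ elsewhere. Define

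$$
\Theta^\delta=I-(1-\kappa^{-1}-\sqrt\delta)P+\delta\,\Xi .
$$

Since $\Xi=P\Xi P$, the spectrum lies in $[\kappa^{-1},1]$ for small $\delta>0$. The within-block pairs form the cluster of largest magnitude, and there are $O(d^3)=o(m)$ of them. We include them in $E_1$. The labels $1,\dots,k$ give the other clusters.

Choose thresholds $a_c$ and shifts $t_c$ that attain $\Psi(K,\pi)$ to within $\eta/2$. By dominated convergence, this is possible with a finite $a_0$. Give weight $a_0$ to the within-block ranks. Give the cluster with label $c$ the weights of Lemma 6.1 for $(I_c,t_c)$, and give weight $a_k$ to the zeros. The resulting sequence is nonincreasing.

For small $\delta$, the set $F_\lambda$ does not depend on $\delta$. As $\delta\downarrow0$, the risk therefore tends to $\mathbb E\Delta_\Gamma(W,F_\lambda)$ with the operator $\Gamma$ of (7).

Let $x$ equal $t_c$ on block pairs with label $c$, and zero within blocks. Then $x=PxP$. By (11) and Theorem 3.1 with $y=x/(K-1)$,

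$$
\mathbb E\Delta_\Gamma(W,F_\lambda)\le\mathbb E\Delta_I(G+x,F_\lambda)+\frac{|x|^2}{K-1}+bp .
$$

The diagonal, the within-block pairs and the term $bp$ contribute $O(d^3)$. By Lemma 6.1, the sum constraints raise the $L^2$ norm of the remaining distance by $O(1)$, and hence its mean square by $O(p)$. The right side is thus at most $m\{\Psi(K,\pi)+\eta/2+o(1)\}$. Choose $\delta$ small enough for each large $d$. $\square$

*Proof of Corollary 3.3.* If $s=0$, the bound $R(\lambda)\ge p$ follows from (4) and the zero diagonal of $F_\lambda$. Otherwise, let $E_1$ contain all edges. The first bound follows from $\rho_K([a,\infty))\ge\psi(K)$.

For the second, use the partition into clusters. An interval $I=[\alpha,\alpha+w]$ with $\alpha\ge0$ satisfies

$$
\rho_K(I)\ge\alpha^2/K,\qquad\rho_K(I)\ge1-w .
$$

The first inequality follows from Jensen's inequality and $(\alpha-t)_+^2+t^2/(K-1)\ge\alpha^2/K$. For the second, every $z\in I$ satisfies

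$$
(\xi+t-z)^2\ge\xi^2+2\xi(t-\alpha)-2w\xi_+,
$$

and $2\mathbb E\xi_+\le1$.

Hence clusters with $a_c\ge\kappa$ have $\rho_K(I_c)\ge1$. The first cluster with $a_c<\kappa$ has $\rho_K(I_c)\ge0$. The later clusters have intervals of total length less than $\kappa$. Therefore

$$
\sum_{c\ge1}(1-\rho_K(I_c))_+\le1+\kappa.
$$

This proves the second risk bound and the upper bound on $1-\Psi$.

It remains to bound $1-\Psi$ from below. If $\kappa<4$, the choice $a=0$ gives $1-\Psi\ge1/(2k)$. If $\kappa\ge4$, let $j=\min\{k,\lfloor\kappa/4\rfloor\}$ and $a_c=2(j-c)_+$. For $c\le j$, the shift $t=a_c+1\le\kappa/2$ gives $\rho_K(I_c)\le2r(1)+4/15<1/2$. For $c>j$ we have $\rho_K(I_c)=1$. Thus $1-\Psi\ge j/(2k)$, and $\lfloor\kappa/4\rfloor\ge\kappa/8$. $\square$

*Proof of Theorem 3.4.* All edges are negative. Put $Q=-dP$, so that $Q_e=\sigma_e$ on edges and $|Q|^2=pd/2$.

The function of $y$ that defines $\mathcal V(B_a,D)$ is convex. It is invariant under permutations of the variables that preserve the block partition, and under sign changes of whole blocks. By averaging, we may take $y$ in the span of $I$ and $P$. Then $Dy=tQ$ for some $t$, and $\langle y,Dy\rangle=t^2|Q|^2/(K-1)$. The diagonal coordinates of $G+tQ$ contribute $p+pt^2/2$. Since

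$$
\frac p2+\frac{pd}{2(K-1)}=\frac s{K_d-1},
$$

we obtain

$$
\mathcal V(B_a,D)=p+s\min_t\Big\{r(t-a)+\frac{t^2}{K_d-1}\Big\}+2(m-s)r(a).
$$

Every $F_\lambda$ lies in some $B_a$, so Theorem 3.1 gives the lower bound.

For the upper bound, take the minimizing $(a,t)$. We have $\Psi\le1$ and $s/m\ge1/(2b)$. Hence $r(t-a)\le2b$, which gives $t-a\ge-\sqrt{2b}$. On the edges, the stated weights are those of Lemma 6.1 for $[a,\infty)$. Since $\mathbb E\Delta_I(G+tQ,B_a)\le p+m$, that lemma gives

$$
\mathbb E\Delta_I(G+tQ,F_\lambda)\le\mathbb E\Delta_I(G+tQ,B_a)+O(p),
\tag{13}
$$

with a constant depending only on $b$. Now apply (11) and the upper bound of Theorem 3.1. $\square$

*Proof of Theorem 3.5.* **Part (i).** On a complete graph with constant weights, $F_\lambda$ is a single point. Then $\widehat U$ is $\Gamma^{-1}W$ plus a deterministic shift. Zero weights are therefore optimal among constant weights, for both risks considered, and $R(0)=p+m$. Corollary 3.3 bounds the gain by $1/\psi(K)$. Theorem 3.4 with $b=1$ gives the converse, because $K_d\to K$.

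**Part (ii).** Given $\lambda$, let $E_1$ contain all edges and put $a=\lambda_{\max(s,1)}$, so that $F_\lambda\subset B_a$. The subdifferential for constant weights $a$ is the subset $F'$ of $B_a$ on which $\sigma_eZ_e=a$ for all edges. By symmetry of $W_e$,

$$
\mathbb E(\sigma_eW_e-a)^2\le2\,\mathbb E(a-\sigma_eW_e)_+^2.
$$

Therefore

$$
\mathbb E\Delta_\Gamma(W,F')\le\mathbb E\Delta_I(W,F')\le2\,\mathbb E\Delta_I(W,B_a)\le2K\,R(\lambda).
$$

For the lower bound, let $v\in\mathbb R^d$ have $\lfloor\sqrt d\rfloor$ entries equal to $d^{1/4}$ and all others equal to $1$. Let $\Theta_0$ have $b$ diagonal blocks, each equal to

$$
\Omega=I-(1-\kappa^{-1})vv^\top/\|v\|_2^2.
$$

Both $\Gamma$ and $W$ split over pairs of blocks. Constant weights $a$ have risk

$$
b\binom{d+1}2+b\,a^2\beta(\mathbf 1)+\binom b2q(a).
\tag{14}
$$

Here $\beta(w)=\frac12\operatorname{tr}(\Omega Z_w\Omega Z_w)$, where $Z_w$ is $ww^\top$ with its diagonal set to zero, and $q(a)$ is the contribution of one pair of distinct blocks.

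Now use the weights $av_iv_j$ for the edges and $a$ for the zeros. They have the same order as the entries $|\Theta_{0,e}|$. So $F_\lambda$ contains every matrix that equals $-aZ_v$ on each block and has entries in $[-a,a]$ elsewhere. The risk is then at most (14) with $\beta(v)$ in place of $\beta(\mathbf 1)$.

The function $q$ is positive and continuous. It is within a factor $K$ of $\sum_e\mathbb E(|W_e|-a)_+^2$, summed over one block pair. Hence $\log q(a)\sim-ca^2$ for some $c>0$. For fixed $d$ and $b\to\infty$, the minimum of (14) over $a$ is asymptotic to $\beta(\mathbf 1)\,b\log b/c$, and likewise for $v$. The supremum of the gain is therefore at least $\beta(\mathbf 1)/\beta(v)$.

As $d\to\infty$, we have $\|v\|_2^2\sim2d$ and $\mathbf 1^\top v\sim d$, and the removed diagonals have norm $o(d)$. Thus

$$
\frac{\beta(\mathbf 1)}{\beta(v)}\sim\Big(\frac{\mathbf 1^\top\Omega\mathbf 1}{v^\top\Omega v}\Big)^2\longrightarrow\Big(\frac{(1+\kappa^{-1})/2}{2/\kappa}\Big)^2=\frac{(\kappa+1)^2}{16}.
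$$

**Part (iii).** We have $\|\operatorname{vech}U\|_2^2\ge|U|^2\ge K^{-1}\langle U,\Gamma U\rangle$. By Corollary 3.3, every squared RMSE is at least $(p+m\psi(K))/K$. For zero weights it equals

$$
\sum_{i\ge j}(\Theta_{0,ii}\Theta_{0,jj}+\Theta_{0,ij}^2)\le m+2p.
$$

Since $\psi\le1/2$, the upper bound follows.

For the lower bound, take (7) with $b=1$ and $p\to\infty$. Zero weights give a squared RMSE of at least $\operatorname{tr}\Gamma^{-1}\ge m$, by (11). Let $t=t_{K^2}$ be as in (6), and put $\ell=\mathbb E(\xi-t)_+$, so that $t=(K^2-1)\ell$. Use the weights $\lambda=(m\,\mathbb E(\xi+t)_+,0,\dots,0)$. Below, $O(\sqrt p)$ denotes a term of that order in $L^2$.

Let $V$ and $V'$ be the residuals of the Euclidean projections of $G+tQ$ onto $B_0$ and onto $F_\lambda\subset B_0$. Lemma 6.1 gives (13) here too. Convexity of $B_0$ gives $|V'-V|^2\le|V'|^2-|V|^2$, so $V'=V+O(\sqrt p)$.

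The coordinates of $V$ are independent with variances at most one, and $\mathbb EV=-\ell Q+O(\sqrt p)$. By (11), it follows that $DV'=-(K-1)\ell Q+O(\sqrt p)$.

Put $Z'=G+tQ-V'$ and $\widetilde U=V'-(K-1)\ell Q$. Since $\langle Q,\cdot\rangle$ is constant on $F_\lambda$, the matrix $\widetilde U$ is normal to $F_\lambda$ at $Z'$. It therefore solves (2) with $W$ replaced by

$$
Z'+\Gamma\widetilde U=G+\{t-(K^2-1)\ell\}Q+O(\sqrt p)=G+O(\sqrt p).
$$

Also, $W=G+D^{1/2}H=G+O(\sqrt p)$. The solution of (2) is 1-Lipschitz in $W$ because $\Gamma\succeq I$. Hence $\widehat U=V-(K-1)\ell Q+O(\sqrt p)$, and

$$
\mathbb E\|\operatorname{vech}\widehat U\|_2^2=m\{r(t)+(K^2-1)\ell^2\}+o(m)=m\,\psi(K^2)+o(m).\qquad\square
$$

### 6.4 Proofs for the t-Loss

*Proof of Theorem 3.6.* **Step 1:** (Separating scale). Write $U=U_0+x\sqrt{2/p}\,\Theta_0$ with $\operatorname{tr}(\Sigma U_0)=0$. Then $\langle U,\Gamma U\rangle=\langle U_0,\Gamma U_0\rangle+x^2$.

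By [8, Example 3.5, Remark 3.7 and Theorem 3.8], both estimators have a limit of the form (2) with a modified Hessian and Gaussian noise. In these coordinates, the Hessian form is $h_0\langle U_0,\Gamma U_0\rangle+h_1x^2$, and $\langle W,U\rangle$ has variance $v_0\langle U_0,\Gamma U_0\rangle+v_1x^2$. The constants are

$$
\begin{aligned}
\text{GSLOPE:}&\quad h_0=h_1=1,\quad v_0=g,\quad v_1=g+p/(\nu-4),\\
\text{TSLOPE:}&\quad h_0=v_0=h,\quad h_1=v_1=\nu/(\nu+p+2).
\end{aligned}
$$

Every $Z\in F_\lambda$ satisfies $\langle Z,\Theta_0\rangle=\operatorname{Pen}_\lambda(\Theta_0)$. The penalty is thus linear in $x$, and the problem separates in $U_0$ and $x$. With weights $\sqrt{v_0}\lambda$, positive homogeneity shows that $\widehat U_0$ has the law of its Gaussian counterpart multiplied by $\sqrt{v_0}/h_0$. Put $\chi=2\operatorname{Pen}_\lambda(\Theta_0)^2/p$. The scale coordinate has second moment $(v_1+v_0\chi)/h_1^2$, which is $1+\chi$ in the Gaussian case. The risk is therefore

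$$
\frac{v_0}{h_0^2}\{R(\lambda)-1-\chi\}+\frac{v_1+v_0\chi}{h_1^2}.
$$

Substituting the constants gives (8).

**Step 2:** (The lower bound). Let $\bar\lambda$ be the average weight. Then $F_\lambda$ lies in the set $F$ of matrices with zero diagonal and $\sum_e|Z_e|\le m\bar\lambda$. The function $x\mapsto\mathbb E\Delta_I(G+x,F)$ is even and convex, so it is smallest at zero. Theorem 3.1 gives

$$
R(\lambda)\ge\mathbb E\Delta_I(G,F)\ge p+m-2m\bar\lambda\,\mathbb E\max_e|G_e|\ge R(0)-4m\bar\lambda\sqrt{\log p}.
$$

Chebyshev's sum inequality gives $\operatorname{Pen}_\lambda(\Theta_0)\ge\bar\lambda A$. By (8),

$$
h\{R_T(\sqrt h\lambda)-R_T(0)\}\ge-4m\bar\lambda\sqrt{\log p}+\frac{2pA^2\bar\lambda^2}{\nu^2}\ge-\frac{2m^2\nu^2\log p}{pA^2}.
$$

Since $hR_T(0)\ge m$ and $2m\le p^2$, this proves (9).

**Step 3:** (Compound symmetry). In (7) with $b=1$, we have $A=(1-\kappa^{-1})(p-1)/2$. Hence (9) gives $\inf R_T\sim R_T(0)\sim m$. Theorem 3.4 and (8) give $\inf R_G\sim g\,m\,\psi(\kappa^2)$. $\square$
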